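# The Security-Privacy Frontier on Count Telemetry for Attacks of Unknown Direction and Vanishing False-Alarm Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—The known security-privacy frontier prices the detection of an attack of salience κ through the product κμ, where the visibility μ is a Gaussian differential privacy parameter. It is attained with a statistic matched to the attack. We remove that assumption for telemetry made of n counters. After the monitor is fixed, the attacker picks any member of a finite class that is closed under sign changes on the counters of unknown direction. The detector knows the benign state. For a fixed detection probability and a false-alarm budget α tending to zero, we determine the least visibility over all mechanisms up to a factor 1 + o(1), uniformly in n and in the class. The answer is the known formula with κ replaced by an explicit effective salience. It is approached by a record that holds noisy counts and a noisy measurement of their total error. For all attacks of salience κ, with $n\ge\kappa\gg z_\alpha=\Phi^{-1}(1-\alpha)$, the least visibility is an explicit constant times $\sqrt{z_\alpha/\kappa}$. There the earlier lower bound is too small, and Gaussian noise on any fixed statistic is too costly, each by an unbounded factor. For small α, $\mu\le1$ and enough counters, the exponent in the power law for strategic attackers doubles.**

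***Index Terms*—Cybersecurity, Gaussian differential privacy, group privacy, minimax detection, security monitoring, trade-off.**

## I. Introduction

A monitoring system is installed before the attacks that it must detect. Mohammadi Ruzbahani [1, Th. 1] showed that detecting an attack of salience κ with probability c, at false-alarm budget α, requires visibility at least

$$\frac{z_\alpha+\Phi^{-1}(c)}{\kappa},\qquad z_\alpha=\Phi^{-1}(1-\alpha),\tag{1}$$

and obtained the security-privacy frontier from this value. Equality holds for Gaussian noise on a statistic that the attack moves by its full salience. A total count is such a statistic as long as attacks only raise counters. An intruder who raises some counters and suppresses others can leave the total unchanged. Against that intruder (1) is still a lower bound, but the theorem no longer identifies the frontier.

We find the frontier in this situation, for count telemetry, in the limit α → 0 with c fixed. A unit of displacement in a known direction keeps its full weight. A unit in an unknown direction is discounted by an explicit factor, which for the first unit on a counter is of the order of the leakage of the record. Throughout, the detector may use the benign state, while one mechanism must serve all benign states.

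The contributions are as follows.

- We prove a detection ceiling for small α in which the salience is replaced by an effective salience. It holds for every mechanism, even if the detector is told which attack to look for.
- We construct a mechanism that approaches the ceiling, with a detector that is not told the attack.
- We obtain the frontier with its exact leading constant as α → 0 (Theorem 1). The convergence is uniform over the number of counters and over all finite attack classes that are symmetric in the unknown signs. When all directions are known, the formula is (1).
- We show that an attacker who chooses both salience and direction secures an undetected impact of order $(z_\alpha/\mu^2)^\gamma$, where γ is the elasticity of impact. This holds for small α, $\mu\le1$ and at least $z_\alpha/\mu^2$ counters. For a fixed attack pattern the dependence on visibility is $\mu^{-\gamma}$ [1, Th. 3].

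## II. Related work

The model and both risks come from [1], the closest earlier work. Its lower bound is the group-privacy property of Gaussian differential privacy (GDP) [2]. Its frontier is exact at every budget and in every metric space, for an attack to which the statistic is matched. Earlier formulas relating detection to privacy concern additive noise [3]–[5].

Work on optimal private tests [6]–[8] also builds the mechanism for the hypotheses at hand. Awan and Dong construct multivariate noise laws whose privacy guarantee is tight in at least one direction. They note that Gaussian noise can be tight in all directions when the sensitivity norm is elliptical [9, Remark 4.5]. Counts carry the $\ell_1$ norm, and our result measures what can be achieved in all directions for that norm. Gaussian noise is asymptotically optimal among additive mechanisms for mean squared error in high dimension at strong privacy [10], which is a different objective. Group privacy improves to a square-root law in the local model [11]. We impose no locality, and the optimal mechanism found here beats the square-root law at small α.

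The proofs borrow several ideas. Averaging over signs to compare the diagonals of a cube with its edges goes back to Enflo [12]. Our potential function is a smoothed form of the Rockafellar–Uryasev formula for conditional value at risk [13]. Privately measuring the error of an earlier private estimate is a familiar step in query release [14]. Continuing a normal density by exponential tails is due to Huber [15].

## III. Model

### A. Monitoring

A state is a vector $x\in\mathbb Z^n$ of counts, and $\|\cdot\|$ is the $\ell_1$ norm. One privacy unit changes one counter by one, as in the histogram model of differential privacy [16]. The proofs also apply to nonnegative counts, because the lower bound uses only states with large entries.

Let Φ and φ be the standard normal distribution function and density, and put

$$G_\nu(t)=\Phi(\Phi^{-1}(1-t)-\nu),\qquad a(\nu)=2\Phi(\nu/2)-1 .$$

The function a is concave on $[0,\infty)$, so $a(1)\min\{1,\nu\}\le a(\nu)\le\nu/\sqrt{2\pi}$.

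Two laws are *ν-close* if every test between them with type I error t has type II error at least $G_\nu(t)$. A mechanism M assigns a law M(x) to each state. It has *visibility at most μ* if M(x) and M(x′) are $\mu\|x-x'\|$-close for all x and x′. The least such μ is its visibility.

We use the following results from [2, Secs. 2 and 3].

1. It suffices to check visibility for $\|x-x'\|=1$.
2. Adaptive composition of mechanisms with visibilities $\mu_1,\mu_2$ has visibility at most $(\mu_1^2+\mu_2^2)^{1/2}$.
3. Densities P and Q are ν-close if and only if, in both orders and for all $t\ge0$,
$$\int(P-e^tQ)_+\le\delta_\nu(t):=\Phi\Big(\frac\nu2-\frac t\nu\Big)-e^t\,\Phi\Big(-\frac\nu2-\frac t\nu\Big).\tag{2}$$
4. A ν-close pair is the image of $N(0,1)$ and $N(\nu,1)$ under one Markov kernel.

By the last result and data processing, ν-close densities satisfy

$$\tfrac12\!\int|P-Q|\le a(\nu),\qquad \int(\sqrt P-\sqrt Q)^2\le2(1-e^{-\nu^2/8}),\qquad \int P\Big|\ln\frac PQ\Big|\le\nu+\frac{\nu^2}2.\tag{3}$$

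For the third bound, the integral is at most the Kullback–Leibler divergence plus twice the total variation distance. Data processing also gives $\int P(P/Q)^k\le e^{k(k+1)\nu^2/2}$ for $k\ge0$. Markov's inequality then yields

$$\int P\,\mathbf 1\{\ln(P/Q)>\nu^2/2+\nu t\}\le e^{-t^2/2},\qquad t\ge0.\tag{4}$$

Finally, for every test ψ the pair $(\int\psi P,\int\psi Q)$ lies in the set

$$\mathcal C_\nu=\{(b,b')\in[0,1]^2:\ b'\le1-G_\nu(b),\ b\le1-G_\nu(b')\},$$

which is symmetric, compact and convex.

### B. Attacks and risk

Let $I\subseteq\{1,\dots,n\}$ be the set of counters whose direction is known. It may be empty. An *attack* is a nonzero $v\in\mathbb Z^n$ with $v_i\ge0$ for $i\in I$. It moves x to x + v, and its salience is $\|v\|$. An *attack class* $\mathcal A$ is a finite nonempty set of attacks that is closed under changing the sign of any coordinate outside I.

An *informed detector* is a family of tests $\psi_{x,v}$ on the record. A *blind detector* is one in which the test does not depend on v. A mechanism and a detector form an *admissible pair* if the visibility is finite and $\mathbb E_{M(x)}\psi_{x,v}\le\alpha$ for all x and v, where $\alpha\in(0,1/2)$. Write $\beta_{x,v}=1-\mathbb E_{M(x+v)}\psi_{x,v}$.

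The risks are those of [1], taken against the worst attack:

$$R_S=\lambda\sup_{x,\ v\in\mathcal A}\beta_{x,v},\qquad R_P=\sigma[(1-\tau)a(\mu)+\rho R_S].$$

Here μ is the visibility and $a(\mu)$ is the leakage charged to it. The constants $\lambda\in(0,1]$, $\sigma>0$, $\tau\in[0,1)$ and $\rho>0$ are the attack probability, data sensitivity, custodial trust and breach severity.

For $0<s<\lambda$, let m(s) be the infimum of the visibility over admissible pairs with $R_S\le s$. Multiplying all tests by a constant raises $R_S$ to exactly s. The infimum of $R_P$ at security risk s is therefore

$$\mathcal F(s)=\sigma[(1-\tau)\,a(m(s))+\rho s].\tag{5}$$

This function is the frontier. We write $c=1-s/\lambda$ for the required detection probability.

## IV. The frontier for attacks of unknown direction

### A. Effective salience

For $\mu>0$ and $c\in(0,1]$, let $u=u(\mu,c)\ge0$ be the unique solution of

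$$\Phi(\mu/2-u)+\Phi(-\mu/2-u)=c,$$

and define the weights

$$A_j(\mu,c)=1-\frac2c\,\Phi\big(-u-(j+\tfrac12)\mu\big),\qquad j=0,1,\dots\tag{6}$$

**Definition 1** (Effective salience)**.** The effective salience of an attack v is

$$\kappa_{\mu,c}(v)=\sum_{i\in I}v_i+\sum_{i\notin I}\ \sum_{j=0}^{|v_i|-1}A_j(\mu,c).\tag{7}$$

For a class, $\kappa_{\mu,c}(\mathcal A)=\min_{v\in\mathcal A}\kappa_{\mu,c}(v)$.

**Lemma 1** (Weights)**.** *(i) $A_j$ is continuous and nondecreasing in μ, and nonincreasing in c. The product $cA_j$ is nondecreasing in c.*

*(ii) $a((2j+1)\mu)\le A_j\le\min\{1,\ a((2j+1)\mu)/c\}$.*

*(iii) If $(b_l,b_{l+1})\in\mathcal C_\mu$ for $0\le l\le j$ and $b_0+b_1=c$, then $c-2b_{j+1}\le cA_j(\mu,c)$.*

*Proof:* (i) The number $b=\Phi(-u-\mu/2)$ solves $\Phi^{-1}(c-b)-\Phi^{-1}(b)=\mu$, so it decreases continuously in μ. The claim about μ follows from $A_j=1-(2/c)\Phi(\Phi^{-1}(b)-j\mu)$.

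For fixed μ, c is a decreasing function of u. The ratio

$$\frac2{1-A_j}=\frac{\Phi(\mu/2-u)+\Phi(-\mu/2-u)}{\Phi(-u-(j+\frac12)\mu)}$$

is nondecreasing in u because Φ is log-concave. Also

$$\frac{d(cA_j)}{du}=2\varphi(u+(j+\tfrac12)\mu)-\varphi(u-\mu/2)-\varphi(u+\mu/2)\le0 .$$

These give the two claims about c.

(ii) At c = 1 we have u = 0 and $A_j=a((2j+1)\mu)$. Apply (i).

(iii) If $b_1<\Phi(-u-\mu/2)$, then $b_0<\Phi(\mu/2-u)$ and $b_0+b_1<c$. Hence $b_1\ge\Phi(-u-\mu/2)$. Each further step lowers $\Phi^{-1}(b_l)$ by at most μ, so $b_{j+1}\ge\Phi(-u-(j+\frac12)\mu)$. ∎

### B. Detection ceiling

We build the attack one unit at a time, with random signs, and bound the evidence that each unit adds.

Fix $c\in(0,1)$, numbers $R,B\ge1$, and a mechanism of visibility at most $\mu\in(0,R]$. The laws M(x) are mutually absolutely continuous, so they have positive densities $M_x$ with respect to one measure. An integral without a differential is taken over the record. In this subsection C denotes constants that depend only on R.

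Evidence is measured by the function

$$h(t)=\big(\max\{B^2,\,2\ln t\}\big)^{1/2}$$

of a likelihood ratio t. Comparing squares gives

$$|h(t)-h(t')|\le\frac{|\ln(t/t')|}{\min\{h(t),h(t')\}}.\tag{8}$$

**Lemma 2** (Stability of evidence)**.** *Let Q and Q′ be positive ν-close densities with $0<\nu\le R$, and put $\ell=|\ln(Q/Q')|$. There is a function $g\ge0$ of the record with $\int g\ell\le C\nu$ and $\int g\ell^2\le C\nu^2$ that has the following property. At every record and for every number p > 0, the difference $|h(p/Q)-h(p/Q')|$ is at most $\ell/B$, and it is at most $\nu(1+C/B)$ if p > g.*

*Proof:* The first bound is (8). Put

$$\bar Q=\max\{Q,Q'\},\qquad\zeta=(\ell/\nu-\nu/2-1)_+,\qquad g=\bar Q\,e^{\zeta^2/2}.$$

Then $\ell\le\nu(\zeta+1+R/2)$. If p > g, both values of h are at least $\max\{B,\zeta\}$, and (8) gives the second bound.

By (4) in both orders, $\int\bar Q\,\mathbf 1\{\zeta>t\}\le2e^{-(t+1)^2/2}$ for $t\ge0$. Also $\int\bar Q\le2$. Hence $\int\bar Qe^{\zeta^2/2}(1+\zeta)^2$ is bounded by an absolute constant, which gives both integral bounds. ∎

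A *profile* is a vector r of nonnegative integers. Let V be obtained from r by attaching independent uniform signs to the coordinates outside I. For a bounded function of x and V, let $\langle\cdot\rangle$ be its average over V and over $x\in\{L,\dots,2L\}^n$, in the limit $L\to\infty$ along a fixed free ultrafilter. This average is linear, positive and invariant under translations of x. The quantities averaged below are bounded in x by (3) and (4).

For given x and V put

$$S(z)=\int\big(M_{x+V}-e^{z^2/2}M_x\big)_+ .$$

Since $z^2/2\ge\nu^2/2+\nu(z-\nu)$, the bound (4) gives

$$S(z)\le e^{-(z-\mu\|r\|)^2/2}\qquad\text{for }z\ge\mu\|r\|.\tag{9}$$

With the ramp $\chi_\theta(z)=\min\{1,(z-\theta)_+/B\}$, define the potential

$$U_r(\theta)=c\theta+\Big\langle\int_0^\infty S(z)\chi_\theta(z)\,dz\Big\rangle,\qquad U_r=\min_{\theta\ge B}U_r(\theta).\tag{10}$$

The minimum exists because $U_r(\theta)$ is continuous and at least $c\theta$. Roughly, $U_r/c$ is the mean evidence over the most incriminating fraction c of attacked records.

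**Lemma 3** (One unit of attack)**.** *If $i\notin I$ and $r_i=j$, then*

$$U_{r+e_i}-U_r\le\frac{c+C/B}{a(R)}\;\mu A_j(\mu,c).$$

*Proof:* Let θ minimize $U_r(\cdot)$. Put $H=\chi_\theta\circ h$ and $\nu=(2j+1)\mu$. The function H is nondecreasing, and by (8)

$$|H(t)-H(t')|\le|\ln(t/t')|/B^2.\tag{11}$$

Let $V^\circ$ be V with coordinate i set to zero, and for integers l write

$$P_l=M_{x+V^\circ+le_i},\qquad Q_l=M_{x+le_i}.$$

Averages are unchanged when all these indices are shifted together.

*Step 1: the mass above the threshold.* The derivative in θ of the inner integral in (10) is $-B^{-1}\int_\theta^{\theta+B}S(z)\,dz$. It is Lipschitz in θ uniformly in x, so differentiation commutes with the average. The right derivative of $U_r(\cdot)$ at the minimizer is nonnegative, and therefore

$$\Big\langle\frac1B\int_\theta^{\theta+B}S(z)\,dz\Big\rangle\le c .$$

Let π(z) be the probability under M(x + V) that $M_{x+V}/M_x>e^{z^2/2}$. Then

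$$\int M_{x+V}H(M_{x+V}/M_x)=\frac1B\int_\theta^{\theta+B}\pi(z)\,dz .$$

Restricting the integral S(z) to the event that defines π(z + 1) shows that $\pi(z+1)\le S(z)+e^{-z}$. Since $\pi\le1$ and $e^{-B}\le1/B$, we obtain

$$\tfrac12\Big\langle\int P_{j+1}H(P_{j+1}/Q_1)+\int P_{-j}H(P_{-j}/Q_0)\Big\rangle\le c+\frac2B.\tag{12}$$

*Step 2: a mixed difference.* Let $\Psi(p,q)=\int_0^\infty(p-e^{z^2/2}q)_+\chi_\theta(z)\,dz$. Then $\partial_p\Psi(p,q)=\int_0^{h(p/q)}\chi_\theta(z)\,dz$. Averaging over the sign of coordinate i and shifting indices gives

$$\begin{aligned}U_{r+e_i}(\theta)-U_r(\theta)&=\tfrac12\Big\langle\int\big[\Psi(P_{j+1},Q_0)+\Psi(P_{-j},Q_1)-\Psi(P_{j+1},Q_1)-\Psi(P_{-j},Q_0)\big]\Big\rangle\\&=\tfrac12\Big\langle\int\!\!\int_{P_{-j}}^{P_{j+1}}\!\!\int_{h(p/Q_1)}^{h(p/Q_0)}\chi_\theta(z)\,dz\,dp\Big\rangle .\end{aligned}$$

Apply Lemma 2 to the μ-close pair $Q_0,Q_1$. The ramp is at most one and is 1/B-Lipschitz. So the innermost integral has absolute value at most

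$$\mu\min_{l\in\{0,1\}}H(p/Q_l)+\frac{C\mu}B+\frac\ell B\,\mathbf 1\{p\le g\}.$$

Let $\mathcal D$ be the interval with endpoints $P_{-j}$ and $P_{j+1}$. These densities are ν-close, so $\int|\mathcal D|\le2a(\nu)$. Moreover

$$|\mathcal D\cap[0,g]|\le2\sqrt g\,\big|\sqrt{P_{j+1}}-\sqrt{P_{-j}}\big| .$$

By the Cauchy–Schwarz inequality, Lemma 2 and (3),

$$\int\ell\,|\mathcal D\cap[0,g]|\le C\mu\min\{1,\nu\}\le C\mu\,a(\nu).$$

Since $a(\nu)\le A_j$ and $U_{r+e_i}\le U_{r+e_i}(\theta)$, it follows that

$$U_{r+e_i}-U_r\le\mu J+\frac{C\mu A_j}B,\qquad J=\tfrac12\Big\langle\int\!\!\int_{\mathcal D}\min_{l\in\{0,1\}}H(p/Q_l)\,dp\Big\rangle.\tag{13}$$

*Step 3: the case ν > R.* Bound the integrand of J at the upper endpoint of $\mathcal D$. Take l = 1 if that endpoint is $P_{j+1}$ and l = 0 otherwise. This shows that J is at most the left side of (12). As $A_j\ge a(R)$, the lemma follows from (13).

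*Step 4: the case ν ≤ R.* Put $w=H(P_0/Q_0)$. The densities $P_l$ with $-j\le l\le j+1$ are pairwise ν-close. By (3) and the triangle inequality, $\int P_l\,|\ln(P_{l'}/P_0)|\le C\nu$ for any two such indices. Hence (11) gives

$$J\le\tfrac12\Big\langle\int w\,|P_{-j}-P_{j+1}|\Big\rangle+\frac{C\nu}B.\tag{14}$$

Next we show that the masses $c_l=\langle\int wP_l\rangle$ are nearly equal. Let $d_l=\langle\int P_0H(P_0/Q_l)\rangle$, so that $d_0=c_0$. For $|l|\le j+1$ the densities $Q_l$ and $Q_0$ are ν-close. Lemma 2 for this pair, with $p=P_0$, gives

$$|d_l-d_0|\le\frac1B\Big\langle\nu\Big(1+\frac CB\Big)+\frac1B\int g\ell\Big\rangle\le\frac{C\nu}B .$$

Shifting indices gives $d_{-l}=\langle\int P_lH(P_l/Q_0)\rangle$. By (11) and (3), this differs from $c_l$ by at most $C\nu/B$. Also, (12) says that $(d_j+d_{-j})/2\le c+2/B$. Thus

$$|c_l-c_0|\le\frac{C\nu}B\quad(-j\le l\le j+1),\qquad c_0\le c+\frac CB.\tag{15}$$

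Let $E=\{P_{-j}>P_{j+1}\}$ and

$$b_l=\tfrac12\Big\langle\int_EwP_l+\int_{E^{\mathsf c}}wP_{1-l}\Big\rangle .$$

The first term on the right of (14) equals $b_{-j}-b_{j+1}$. We also have $b_l+b_{1-l}=(c_l+c_{1-l})/2$. Because $\mathcal C_\mu$ is symmetric, closed and convex, $(b_l,b_{l+1})\in\mathcal C_\mu$.

Put $c^*=b_0+b_1\in[0,1]$. If $c^*=0$, all the $b_l$ vanish. Otherwise (15) and parts (iii) and (i) of Lemma 1 give

$$\begin{aligned}b_{-j}-b_{j+1}&\le c^*-2b_{j+1}+C\nu/B\\&\le c^*A_j(\mu,c^*)+C\nu/B\\&\le\max\{c,c^*\}\,A_j(\mu,c)+C\nu/B .\end{aligned}$$

Here $c^*\le c+C/B$, and $\nu\le Ca(\nu)\le CA_j$ because $\nu\le R$. So $J\le(c+C/B)A_j$, and (13) completes the proof. ∎

**Proposition 1** (Detection ceiling)**.** *For $c,\varepsilon\in(0,1)$ there is $z_0=z_0(c,\varepsilon)$ such that the following holds whenever $z_\alpha\ge z_0$. Let M have visibility at most μ > 0 and let v be an attack. Suppose that, at every benign state, every attack obtained from v by sign changes outside I is detected with probability at least c by some test with false-alarm probability at most α. Then*

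$$\mu\,\kappa_{\mu,c}(v)\ge(1-\varepsilon)z_\alpha .$$

*Proof:* Choose $R\ge1$ with $a(R)\ge1-\varepsilon/2$. The definition of visibility gives $\mu\|v\|\ge z_\alpha+\Phi^{-1}(c)$. If μ > R, then $\kappa_{\mu,c}(v)\ge a(R)\|v\|$, and the claim follows for large $z_\alpha$.

Let μ ≤ R. Start from the profile $r^0$ that equals v on I and zero elsewhere. By (9) with $\theta=B+\mu\|r^0\|$,

$$U_{r^0}\le c\,(B+\mu\|r^0\|)+2 .$$

At the final profile $r=(|v_i|)_i$, the assumed tests give $S(z)\ge c-\alpha e^{z^2/2}$ for all x and V. Since $\alpha\le e^{-z_\alpha^2/2}$, this implies $S(z)\ge c-e^{-(z_\alpha-z)^2/2}$ on $[0,z_\alpha]$. If $\theta+B\le z_\alpha$, integrating over $[\theta+B,z_\alpha]$ yields

$$U_r(\theta)\ge c\,(z_\alpha-B)-2 .$$

For larger θ the term $c\theta$ alone gives this bound.

Summing Lemma 3 over the unit steps from $r^0$ to r now gives

$$z_\alpha-2B-\frac4c\le\frac{1+C/(cB)}{a(R)}\;\mu\,\kappa_{\mu,c}(v).$$

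Take $B=\sqrt{z_\alpha}$. As C depends only on R, the claim follows. ∎

### C. A record that approaches the ceiling

The mechanism first stores a noisy copy $y_i=x_i+\xi_i$ of each counter outside I. The $\xi_i$ are independent copies of a symmetric integer variable ξ. It then stores

$$Y=\mu\,q_y(x)+\eta,\qquad q_y(x)=\sum_{i\in I}x_i-\sum_{i\notin I}|y_i-x_i|,\tag{16}$$

with independent symmetric noise η. For each y the statistic $q_y$ is 1-Lipschitz.

The detector computes $Y-\mu q_y(x)$ at the benign state x. Without an attack this equals η. Under an attack v it equals $\mu D+\eta$, where

$$D=\sum_{i\in I}v_i+\sum_{i\notin I}\big(|\xi_i+v_i|-|\xi_i|\big).$$

Symmetry gives $\mathbb E(|\xi+j+1|-|\xi+j|)=\Pr(|\xi|\le j)$ for $j\ge0$. Hence, whatever the signs of the attack,

$$\mathbb ED=\sum_{i\in I}v_i+\sum_{i\notin I}\sum_{j=0}^{|v_i|-1}\Pr(|\xi|\le j).\tag{17}$$

Splitting the visibility between two Gaussian stages would lose a constant factor when μ is small. To avoid the loss, we give the first stage a bounded likelihood ratio and let the second stage reveal information only rarely.

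**Proposition 2** (Attainment)**.** *For $c,\varepsilon\in(0,1)$ there is $z_1=z_1(c,\varepsilon)$ with the following property. For all n, I and μ > 0 there is a mechanism of visibility at most $(1+\varepsilon)\mu$ such that, whenever $z_\alpha\ge z_1$, one blind detector with false-alarm probability at most α detects every attack v satisfying*

$$\mu\,\kappa_{\mu,c}(v)\ge(1+\varepsilon)z_\alpha\tag{18}$$

*with probability at least c, at every benign state.*

*Proof:* Choose $R\ge1$ with $1-a(\varepsilon R)\le\varepsilon(1-c)/8$. In this proof, constants C depend only on c and ε.

*Step 1: the case μ > R.* Let η be standard normal, and let ξ be an $N(0,(\varepsilon\mu)^{-2})$ variable rounded to the nearest integer. By composition the visibility is at most $\mu\sqrt{1+\varepsilon^2}$. Raise an alarm when $Y-\mu q_y(x)>z_\alpha$.

We have $D\le\|v\|$, and $\mathbb ED\ge a(\varepsilon\mu)\|v\|$ by (17). By Markov's inequality, $D\ge(1-\varepsilon/4)\|v\|$ except with probability at most (1 − c)/2. On that event (18) gives $\mu D\ge(1+\varepsilon/2)z_\alpha$. The miss probability is thus at most $(1-c)/2+\Phi(-\varepsilon z_\alpha/2)$, which is below 1 − c for large $z_\alpha$.

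*Step 2: the noise for μ ≤ R.* Fix $c'\in(c,1)$ with $c'<c/(1-\varepsilon/4)$, and put

$$\Gamma(t)=\frac\varepsilon4\,\varphi\Big(\max\Big\{\frac t{1+\varepsilon/2},\,R\Big\}\Big).$$

Let $\varphi_K(z)=\varphi(z)$ for $z\le K$ and $\varphi_K(z)=\varphi(K)e^{-K(z-K)}$ for z > K. Then $\varphi_K\ge\varphi$. Choose $K\ge R$ so large that

$$c'+\frac{2\varphi(K)}K\le\frac c{1-\varepsilon/4},\qquad K\int_{K-R}^\infty\varphi_K(z)\,dz\le\Gamma(K).\tag{19}$$

The second condition can be met because its left side is $e^{-K^2/2+O(K)}$.

With $u=u(\mu,c')$ put

$$\omega_j=\int_{u+(j-1/2)\mu}^{u+(j+1/2)\mu}\varphi_K(z)\,dz,\qquad N=\sum_{j\in\mathbb Z}\omega_{|j|},\qquad\Pr(\xi=j)=\frac{\omega_{|j|}}N .$$

With φ in place of $\varphi_K$, the total weight would be c′ and the weight of $\{-j,\dots,j\}$ would be $c'A_j(\mu,c')$. Hence $c'\le N\le c'+2\varphi(K)/K$. By Lemma 1(i) and (19),

$$\Pr(|\xi|\le j)\ge\frac{c\,A_j(\mu,c)}N\ge(1-\varepsilon/4)\,A_j(\mu,c).\tag{20}$$

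Let η have the density

$$f(z)=\frac{e^{-d(z)^2/2}}{2W+\sqrt{2\pi}},\qquad d(z)=(|z|-W)_+,$$

where W > R is chosen below. With probability c′ the record is (y, Y). Otherwise it is blank.

*Step 3: visibility.* Since $\partial_\nu\delta_\nu(t)=\varphi(t/\nu-\nu/2)$, integration over $\nu\in[(1+\varepsilon/2)\mu,(1+\varepsilon)\mu]$ gives

$$\delta_{(1+\varepsilon)\mu}(\mu t)\ge\delta_\mu(\mu t)+2\mu\Gamma(t),\qquad t\ge0.\tag{21}$$

Take an ordered pair of neighboring states, and let π and π′ be the two laws of y. They are equal or differ by a unit shift in one coordinate. The function $\ln\varphi_K$ is K-Lipschitz on $[-K,\infty)$, so $\pi'\ge e^{-K\mu}\pi$. Also $\varphi_K(z+\mu)\le\varphi_K(z)$ for $z\ge-\mu/2$, so $\omega_j$ is nonincreasing for $j\ge0$. Using $N\ge c'$, we get for $t\ge0$

$$\begin{aligned}c'\sum_y(\pi-e^{\mu t}\pi')_+&\le\sum_{j\ge0}(\omega_j-e^{\mu t}\omega_{j+1})_+\\&\le\int_{-\mu/2}^\infty\big(\varphi_K(z)-e^{\mu t}\varphi_K(z+\mu)\big)_+dz\\&\le\delta_\mu(\mu t)+\mu(K-t)_+\int_{K-R}^\infty\varphi_K(z)\,dz\\&\le\delta_\mu(\mu t)+\mu\Gamma(t).\end{aligned}\tag{22}$$

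The third line splits the integral at K − R, below which both densities are Gaussian. The last line uses (19) and the monotonicity of Γ.

Given y, the two densities of Y are, after centering, f(z) and f(z + Δ) with $|\Delta|\le\mu$. They agree for $|z|\le W-R$. That region therefore contributes at most (22) to the integral in (2) at threshold $e^{\mu t}$. The blank record contributes nothing.

Elsewhere $f(z+\Delta)\ge f(z)e^{-\mu(d(z)+R)}$. The remaining contribution is thus at most

$$\mu\int_{|z|>W-R}\big(d(z)+K+R-t\big)_+f(z)\,dz\le\frac{C\mu}W\,e^{-(t-K-R)_+^2/2},$$

with C independent of W. The ratio of the exponential to Γ(t) is bounded on $[0,\infty)$. So some W = W(c, ε) makes this contribution at most $\mu\Gamma(t)$ for all t. By (21) and (2), the visibility is at most $(1+\varepsilon)\mu$.

*Step 4: detection.* Raise an alarm if the record is not blank and $Y-\mu q_y(x)>W+z_\alpha$. The false-alarm probability is at most $\Pr(\eta>W+z_\alpha)\le\alpha$.

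Put $k=\mu\kappa_{\mu,c}(v)$. By (17) and (20), $\mu\,\mathbb ED\ge(1-\varepsilon/4)k$.

Consider a summand $D_i=|\xi_i+v_i|-|\xi_i|$ with $r=|v_i|\ge1$. It satisfies $|D_i|\le r$ and $|D_i-r|\le2|\xi_i|$. Moreover

$$\mu^2\,\mathbb E\xi^2\le\frac2N\int_0^\infty(z+R/2)^2\varphi_K(z)\,dz\le C .$$

Hence $\operatorname{Var}(\mu D_i)\le C\min\{1,r^2\mu^2\}$. By Lemma 1(ii),

$$\mu\sum_{j<r}A_j\ge a(1)\,\mu\sum_{j<r}\frac{2j+1}{2r}\min\{1,r\mu\}\ge\frac{a(1)}2\min\{1,r^2\mu^2\}.$$

It follows that $\operatorname{Var}(\mu D+\eta)\le C(1+k)$.

By (18), the mean of $\mu D+\eta$ exceeds the alarm threshold by at least $\varepsilon k/4-W$. For large $z_\alpha$, Chebyshev's inequality bounds the detection probability from below by

$$c'\Big(1-\frac{C(1+k)}{(\varepsilon k/4-W)^2}\Big).$$

Since $k\ge z_\alpha$ and c′ > c, this is at least c once $z_\alpha\ge z_1(c,\varepsilon)$. ∎

Given μ, the mechanism does not depend on the attack class. One record approaches the ceiling for all attack profiles at once.

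### D. Frontier

For c > α, let $\hat m$ be the solution of

$$\hat m\;\kappa_{\hat m,c}(\mathcal A)=z_\alpha+\Phi^{-1}(c).\tag{23}$$

By Lemma 1 the left side increases continuously and strictly from 0 to ∞, so the solution exists and is unique.

**Theorem 1** (Frontier)**.** *For $c,\varepsilon\in(0,1)$ there is $\alpha_0(c,\varepsilon)>0$ such that the following holds for all $\alpha\le\alpha_0$, all n and I, and every attack class $\mathcal A$. Let $s=\lambda(1-c)$.*

*(i) Every admissible pair with $R_S\le s$ has visibility at least $(1-\varepsilon)\hat m$, even if its detector is informed.*

*(ii) Some admissible pair with a blind detector has $R_S\le s$ and visibility at most $(1+\varepsilon)\hat m$.*

*(iii) For either kind of detector,*

$$\big|\mathcal F(s)-\sigma[(1-\tau)a(\hat m)+\rho s]\big|\le\varepsilon\,\sigma(1-\tau)\,a(\hat m).$$

*Proof:* (i) Suppose that such a pair has visibility at most $\mu=(1-\varepsilon)\hat m$. Apply Proposition 1, with ε/2, to an attack that minimizes $\kappa_{\mu,c}$ on $\mathcal A$. Together with Lemma 1(i), it gives

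$$(1-\varepsilon/2)z_\alpha\le\mu\,\kappa_{\mu,c}(\mathcal A)\le(1-\varepsilon)\big(z_\alpha+\Phi^{-1}(c)\big).$$

This is false for large $z_\alpha$.

(ii) Let $\mu=(1+\varepsilon/2)\hat m$. For large $z_\alpha$, Lemma 1(i) gives $\mu\kappa_{\mu,c}(\mathcal A)\ge(1+\varepsilon/4)z_\alpha$. Proposition 2, with ε/4, gives the required pair, since $(1+\varepsilon/4)(1+\varepsilon/2)\le1+\varepsilon$.

(iii) Concavity and a(0) = 0 give $a((1-\varepsilon)\hat m)\ge(1-\varepsilon)a(\hat m)$ and $a((1+\varepsilon)\hat m)\le(1+\varepsilon)a(\hat m)$. Apply (5). ∎

When I contains every counter, the effective salience is the salience. Then (23) is (1), which is exact at every budget by [1, Th. 1].

At the other extreme, let I be empty and let $\mathcal A_\kappa$ consist of all attacks of salience κ. The weights $A_j$ increase with j, so the hardest attack is spread as evenly as possible:

$$\kappa_{\mu,c}(\mathcal A_\kappa)=\sum_{l=0}^{\kappa-1}A_{\lfloor l/n\rfloor}(\mu,c).\tag{24}$$

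**Corollary 1** (Spread attacks)**.** *Let I be empty, $\mathcal A=\mathcal A_\kappa$ and $n\ge\kappa$. Fix $c\in(0,1)$.*

*(i) As α → 0 and $\kappa/z_\alpha\to\infty$,*

$$m(s)\sim\sqrt{\frac{c}{\varphi(z_{c/2})}\cdot\frac{z_\alpha}\kappa}.\tag{25}$$

*(ii) Suppose the record is q(x) + Z, where q is any fixed statistic with values in a Euclidean space and Z is standard Gaussian. Then $R_S\le s$ requires visibility at least $(z_\alpha+\Phi^{-1}(c))/\sqrt\kappa$.*

*Proof:* (i) By (23) and (24), $\hat m\,a(\hat m)\le\hat mA_0(\hat m,c)\sim z_\alpha/\kappa\to0$. Hence $\hat m\to0$. As μ → 0 we have $u\to z_{c/2}$ and

$$cA_0=\Phi(\mu/2-u)-\Phi(-\mu/2-u)\sim\mu\,\varphi(z_{c/2}).$$

Substitute in (23) and apply Theorem 1.

(ii) The visibility μ is the Lipschitz constant of q. Enflo's inequality [12] states that, for a map from $\{0,1\}^\kappa$ to a Euclidean space, the sum of the squared lengths of the diagonals is at most that of the edges. There are $2^{\kappa-1}$ diagonals and $\kappa2^{\kappa-1}$ edges. So some attack of salience κ moves q by at most $\mu\sqrt\kappa$, and it is detected with probability at most $\Phi(\mu\sqrt\kappa-z_\alpha)$. ∎

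Table I compares the three values. The ratio between consecutive rows is unbounded in this regime.

**TABLE I. Visibility for spread attacks (c fixed, α → 0, $n\ge\kappa\gg z_\alpha$)**

| Quantity | Leading term |
|---|---|
| Lower bound of [1] | $z_\alpha/\kappa$ |
| Least visibility over all mechanisms | $\sqrt{c/\varphi(z_{c/2})}\,\sqrt{z_\alpha/\kappa}$ |
| Lower bound for Gaussian noise on a fixed statistic | $z_\alpha/\sqrt\kappa$ |

## V. Strategic attackers

Let I be empty, and let a missed attack v have impact $\|v\|^\gamma$ with γ > 0. The attacker may now choose any nonzero v. The worst-case undetected impact of an admissible pair is

$$\mathcal V=\sup_{x,\ v\ne0}\|v\|^\gamma\beta_{x,v}.$$

**Theorem 2** (Doubled power law)**.** *There is an absolute $\alpha_1>0$ such that the following holds for $\alpha\le\alpha_1$, $0<\mu\le1$ and $n\ge z_\alpha/\mu^2$.*

*(i) Every admissible pair of visibility at most μ has $\mathcal V\ge\frac12\lfloor z_\alpha/\mu^2\rfloor^\gamma$.*

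*(ii) Some admissible pair of visibility at most μ, with a blind detector, has $\mathcal V\le\big(\max\{12z_\alpha,124\gamma\}/\mu^2\big)^\gamma$.*

*Proof:* Choose $\alpha_1$ so that $z_\alpha\ge\max\{1,z_0(1/2,1/10)\}$.

(i) Let v have $\kappa=\lfloor z_\alpha/\mu^2\rfloor$ entries equal to one and all others zero. By Lemma 1(ii),

$$\mu\,\kappa_{\mu,1/2}(v)\le2\kappa\mu\,a(\mu)\le0.8\,z_\alpha .$$

By Proposition 1, some signed version of v is missed at some state with probability above 1/2.

(ii) Put $\mu'=\mu/\sqrt2$. Store $y_i=x_i+Z_i/\mu'$ and $Y=\mu'q_y(x)+Z_0$, where $Z_0,\dots,Z_n$ are independent standard normal variables. By composition the visibility is at most μ. Raise an alarm when $Y-\mu'q_y(x)>z_\alpha$, which has false-alarm probability α.

Under an attack v, with $t_i=\mu'|v_i|$, the test statistic is distributed as

$$Z_0+\sum_i\big(|Z_i+t_i|-|Z_i|\big).$$

The ith summand has mean $\int_0^{t_i}a(2z)\,dz\ge\frac13\min\{t_i^2,t_i\}$. Since the $v_i$ are integers and μ ≤ 1, the total mean k is at least $\mu^2\|v\|/6$.

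The same summand lies in $[-t_i,t_i]$ and is 2-Lipschitz in $Z_i$. By Hoeffding's lemma and Gaussian concentration [17, Lemma 2.2 and Th. 5.5], it is sub-Gaussian with variance factor $\min\{t_i^2,4\}\le2\min\{t_i^2,t_i\}$. The statistic therefore has variance factor at most 6k + 1.

If $\|v\|\ge12z_\alpha/\mu^2$, then $k\ge2z_\alpha\ge2$, and

$$\beta_{x,v}\le\exp\Big(-\frac{(k/2)^2}{14k}\Big)\le e^{-\mu^2\|v\|/336}.$$

For these attacks $\|v\|^\gamma\beta_{x,v}\le(336\gamma/(e\mu^2))^\gamma\le(124\gamma/\mu^2)^\gamma$. For all others use $\beta_{x,v}\le1$. ∎

For fixed γ, the least undetected impact is thus of order $(z_\alpha/\mu^2)^\gamma$. One factor of μ pays for a noisy copy of the counts, and the other for measuring the error of that copy.

## VI. Implications

Formula (7) gives a value to knowledge about attacks. Suppose an attack moves a counter by one unit. Learning the direction of that change raises its weight from $A_0$, which is of order μ at low visibility, to one. A counter that is moved by much more than 1/μ keeps almost its full weight either way. The costly attacks are those spread thinly over many counters.

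Three restrictions should be kept in view. Theorem 1 is a limit as α → 0 at fixed c, and we make no claim about its accuracy at a moderate budget such as 0.01. The detector evaluates $q_y$ at the benign state, so an uncertain baseline is outside the attainment result. Finally, the attack class must be symmetric in the unknown signs, and classes with correlated signs may be cheaper to detect.

## VII. Conclusion

On count telemetry with a known benign state, the frontier of [1] extends to sign-symmetric attack classes as the false-alarm budget tends to zero. The formula keeps its form, with the effective salience in place of the salience. To leading order, telling the detector the attack does not lower the required visibility. Knowing the direction of the attack when the record is designed can lower it by an unbounded factor.
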